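# The Total Cost of Imperfect and Delayed Information in Multi-User MIMO Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the total throughput lost over $T$ channel uses while the transmitters of a static Gaussian MIMO uplink learn their optimal signal covariances. The receiver has $m$ antennas and observes only samples of the aggregate signal. Its broadcasts reach the users asynchronously, within a known delay $d$. Each user holds only a fixed estimate of its own channel, with aggregate relative error at most a known $\sigma\le 1/(20\sqrt m)$. For $m\ge2$ and $d\le T$, we show that the minimax loss is $1+d+\sigma T$, up to factors polynomial in $m$ and $\log T$. With exact local channel knowledge, the loss is thus polylogarithmic in $T$, whereas the guarantees for matrix exponential learning grow as $\sqrt T$. The upper bound holds for every channel and all compact convex per-user constraints. It does not depend on the number of users, their numbers of antennas, or the signal-to-noise ratio. The polynomial factors have large degree, so the result concerns scaling laws and is not a practical design.

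**Key-words:** Distributed optimization; MIMO; multiple access channels; minimax regret; delayed feedback; Gaussian smoothing.

## 1 Introduction

The sum capacity of a multiple-input, multiple-output (MIMO) uplink is attained only when each transmitter adapts its signal covariance to the channels of all the others. In a decentralized network nobody knows all these channels, so the users must learn from what the receiver measures. Every channel use spent at a suboptimal profile wastes throughput. It is therefore natural to ask how much must be wasted in total, and whether this amount grows with the size of the network.

Iterative water-filling [2] solves the underlying optimization problem with exact measurements and one update at a time. Coucheney, Gaujal and Mertikopoulos [1] considered sampled received signals, imperfect channel estimates, and delayed, asynchronous updates. They proved that an entropy-adjusted form of matrix exponential learning still converges to a near-optimal profile (see also [3]). Their simulations suggest that the speed of learning need not deteriorate with the number $K$ of users, but their theorems give no rate.

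Rates were obtained later. Mertikopoulos and Moustakas [4] bound the mean loss over $T$ iterations by $L\sqrt{2T\sum_k\log m_k}$, where $m_k$ is the number of antennas of user $k$ and $L$ depends on the powers and the gradient estimates. With scalar feedback, Bilenne, Mertikopoulos and Belmega [5] reach accuracy $\varepsilon$ in $\mathrm{poly}(K,\max_k m_k)/\varepsilon^2$ iterations. Multiplicative gradient methods achieve error $O(1/T)$ on related log-determinant problems [6], but use exact gradients. As far as we know, no earlier guarantee valid for all channels improves on a total loss of order $\sqrt T$ under sampled feedback.

The analysis of [4] allows general unbiased gradient noise. We show that much more is possible when the noise comes from sampling at the receiver, as in Appendix B of [1]. Sampling then costs only a polylogarithmic number of nats in total, uniformly over all channels and any number of users. Delays and channel errors add terms proportional to $d$ and $\sigma T$ (Theorem 1). Each of the three terms is necessary up to factors polynomial in $m$ and $\log T$ (Theorem 7).

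There are two obstacles. First, the users' best response to a broadcast price can be discontinuous, so even a nearly optimal price can induce a poor profile. We broadcast a *distribution* of prices and let each user average its best responses. Second, the receiver must learn how to shape this distribution, although the response may be far more sensitive in some directions than in others. We give a multiscale probing routine that does so while keeping every measured profile near the optimum.

Several ingredients have precedents. Averaging best responses goes back to Dantzig and Wolfe [7], and responses to perturbed prices are used in [8]. Our free energy is that of Gaussian variational inference [9]. Adaptive Gaussian smoothing and the stability of smoothed Hessians appear in bandit convex optimization [10]. The probing routine is a recursive least-squares scheme that amplifies its residual error, in the spirit of [11]. Logarithmic learning costs for smooth scalar responses are due to Lai and Robbins [12], and our logarithmic lower bound follows the information-theoretic approach of [13, 14].

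## 2 System Model

There are $K$ transmitters and one receiver with $m$ antennas. User $k$ has a static channel $H_k\in\mathbb C^{m\times m_k}$. It chooses its covariance $Q_k$ in a nonempty compact convex set $\mathcal X_k$ of positive semidefinite matrices. This covers the trace constraint of [1], as well as per-antenna, spectral mask and null constraints. For a profile $Q\in\mathcal X=\prod_k\mathcal X_k$, the received covariance and the sum rate are
$$W(Q)=I+\sum\nolimits_k H_kQ_kH_k^\dagger,\qquad \Phi(Q)=\log\det W(Q).$$
Let $\Phi_{\max}=\max_{\mathcal X}\Phi$. By strict concavity, all maximizers have the same received covariance $W_{\rm opt}$. If $Q(t)$ is the profile used in slot $t$, the *total loss* is
$$R(T)=\sum\nolimits_{t=1}^T\big[\Phi_{\max}-\Phi(Q(t))\big].$$

We make the following information assumptions.

**(A1) Sampling.** Given the past and $Q(t)$, the receiver observes one sample $y(t)\sim\mathcal{CN}(0,W(Q(t)))$. It has no other information about the users.

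**(A2) Delays.** The receiver can broadcast real-valued messages without error. Each message reaches each user after a delay of between $0$ and $d$ slots, in the order sent. The delays are otherwise arbitrary and may depend on the past.

**(A3) Local channel estimates.** User $k$ knows $\mathcal X_k$ and a fixed estimate $\hat H_k$, where
$$\sum\nolimits_k(\hat H_k-H_k)Q_k(\hat H_k-H_k)^\dagger\preceq\sigma^2W_{\rm opt}\qquad\text{for all }Q\in\mathcal X.$$

Thus $\sigma$ is a relative error, and $\sigma=0$ when the users know their own channels. In a *protocol*, $Q_k(t)$ is a function of $\mathcal X_k$, $\hat H_k$, the messages received, and possibly shared randomness. The parameters $m,T,d,\sigma$ are known to all. We count channel uses and treat computations, including Gaussian integrals, as exact.

We identify the Hermitian $m\times m$ matrices with $\mathbb R^n$, $n=m^2$, using $\langle X,Y\rangle=\operatorname{tr}(XY)$. Euclidean and Frobenius norms are written $|\cdot|$, and operator norms $\|\cdot\|$. For $T\ge2$ and $\delta\in(0,1)$, put
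$$\Lambda=\big\lceil C_0\,(m^2+\log(T/\delta))\big\rceil,$$
where $C_0$ is a sufficiently large absolute constant. We use freely that $n$ and $\log T$ are at most $\Lambda/C_0$.

## 3 The dynamics of Gaussian price learning

Our main result concerns a protocol that we call Gaussian price learning (GPL). It is assembled in this section and the next.

**Theorem 1.** *Assume (A1)–(A3) with $\sigma\le1/(20\sqrt m)$. For any number of users, any channels and any constraint sets as in Section 2, GPL satisfies*
$$R(T)\le\Lambda^{43}+\Lambda^{14}\,d+\Lambda^{20}\,\sigma T$$
*with probability at least $1-\delta$.*

*Remark.* By concavity, the time-averaged profile is within $R(T)/T$ of capacity. For $\sigma=0$, accuracy $\varepsilon$ is therefore reached with $(1+d)/\varepsilon$ samples, up to factors polynomial in $m$ and logarithms. Since $\Phi$ is a potential for the users' individual rates under single user decoding [1], $R(T)$ also bounds each user's total incentive to deviate.

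**Normalization.** Let $\hat W(Q)$ be defined as $W(Q)$, with $\hat H_k$ in place of $H_k$. User $k$ picks a default $Q_k^0\in\mathcal X_k$ that maximizes the determinant of $\hat H_kQ_k\hat H_k^\dagger$ on the span of the ranges of these matrices. On that span, first-order optimality gives
$$\operatorname{tr}\big[(\hat H_kQ^0_k\hat H_k^\dagger)^{-1}\hat H_kQ_k\hat H_k^\dagger\big]\le m\qquad(Q_k\in\mathcal X_k).$$
Hence
$$\hat W(Q)\preceq m\,\hat W(Q^0)\qquad(Q\in\mathcal X).\tag{1}$$

The users will always play in $\mathcal X_k'=(1-1/T)\mathcal X_k+Q_k^0/T$, and we write $\mathcal X'=\prod_k\mathcal X'_k$. In Section 4.2 the receiver obtains a matrix $\Gamma\succ0$ with
$$\tfrac12I\preceq\Gamma\hat W(Q^0)\Gamma\preceq2I.\tag{2}$$
We assume (2) until then. We call $\Gamma\hat W(Q)\Gamma$ the *nominal covariance* of $Q$, and let $\mathcal W$ be the set of nominal covariances of profiles in $\mathcal X'$.

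Let $W_*$ maximize $\log\det$ on $\mathcal W$, and put $P_*=W_*^{-1}$ and $\kappa=2m$. Optimality gives
$$\ell(W):=\langle P_*,W_*-W\rangle\in[0,m]\qquad(W\in\mathcal W),$$
so $W\preceq mW_*$. Together with (1) and (2), this shows that $W\preceq\kappa I$ on $\mathcal W$ and that the eigenvalues of $W_*$ lie in $[1/\kappa,\kappa]$. A profile in $\mathcal X'$ is *$\varepsilon$-accurate* if its nominal covariance satisfies
$$\ell(W)\le\Lambda\varepsilon,\qquad|W-W_*|\le\Lambda^2\sqrt\varepsilon.$$

**Prices.** For a Hermitian matrix $P$, let $\beta_k(P)$ be the least-norm maximizer of $\langle P,\Gamma\hat H_kQ_k\hat H_k^\dagger\Gamma\rangle$ on $\mathcal X'_k$. User $k$ can compute it alone. The nominal covariance $S(P)$ of the profile $\beta(P)$ maximizes $\langle P,\cdot\rangle$ on $\mathcal W$. It is therefore a subgradient of the support function $h(P)=\max_{W\in\mathcal W}\langle P,W\rangle$. A distribution $\mu$ of prices induces the feasible profile $Q[\mu]=\int\beta\,d\mu$, with nominal covariance $W[\mu]=\int S\,d\mu$.

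Let $\psi:\mathbb R\to\mathbb R$ be the $C^1$ function that equals $-\log x$ on $[1/\kappa,\kappa]$ and has $\psi''=1$ elsewhere. Set
$$r(P)=\operatorname{tr}\psi(P),\qquad g=h+r,\qquad G=S+\nabla r.$$
Traces of convex functions are convex, so $r$ is $\kappa^{-2}$-strongly convex and $\nabla r$ is $\kappa^2$-Lipschitz. Moreover, $\nabla r(P_*)=-W_*$ and $|\psi'(x)-x|\le2\kappa$. Using $\langle P,S(P)-W_*\rangle\ge0$, we obtain
$$\langle P-P_*,G(P)\rangle\ge\ell(S(P))+\kappa^{-2}|P-P_*|^2,\tag{3}$$
$$|G(P)-P|\le3\kappa\sqrt m\le\Lambda.\tag{4}$$

**Free energy.** The receiver's *state* is a triple $(p,A,\varepsilon)$, with $p\in\mathbb R^n$, $A$ an invertible real $n\times n$ matrix, and $\varepsilon>0$. It represents the random price $p+A\xi$, where $\xi\sim\mathcal N(0,I_n)$ has density $\gamma$. The receiver tracks the minimum of
$$\mathbb E\,g(p+A\xi)-\varepsilon\log|\det A|$$
as $\varepsilon$ decreases. The temperature $\varepsilon$ multiplies the entropy of a single $n$-dimensional distribution. In [1], by contrast, the temperature multiplies a sum of $K$ individual entropies.

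Put $\varphi(\xi)=g(p+A\xi)/\varepsilon$, and define the *residual* $\omega$ of the state by
$$b=\mathbb E\nabla\varphi(\xi),\qquad D=\mathbb E[\nabla\varphi(\xi)\xi^\top],\qquad\omega=(b,D-I).$$
Gaussian integration by parts shows that $D$ is symmetric. The state is *centered* if $|\omega|\le\Lambda^{-3}$. It is *admissible* if, in addition, $1/T\le\varepsilon\le\Lambda^8$ and $|p|\le\Lambda^9$.

Given an estimate $\hat\omega$ with symmetric matrix part, the update is
$$(v,E)=-\Lambda^{-2}\hat\omega,\qquad p^+=p+Av,\qquad A^+=A(I+E),\qquad\varepsilon^+=\frac{\varepsilon}{1+\Lambda^{-8}}.\tag{5}$$

The next two propositions are proved in Appendix A. The first says that (5) keeps the state centered.

**Proposition 2.** *The state $(0,\Lambda^4I,\Lambda^8)$ is centered. If a state is admissible and $|\hat\omega-\omega|\le\Lambda^{-7}/4$, then its update (5) is centered and $|p^+-p|\le1$.*

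A centered Gaussian need not induce an accurate profile. Indeed, its mean subgradient is $\varepsilon A^{-\top}b$, and $A$ may be nearly singular. We correct this by tilting.

Let $\rho=1/(6\sqrt\Lambda)$ and $\xi^\circ=\xi\,\mathbb 1(|\xi|\le\sqrt\Lambda)$. For $|u|\le3\rho$, let $\mu_u$ be the law of $p+A\xi$ when $\xi$ has density $(1+\langle u,\xi^\circ\rangle)\gamma(\xi)$. The tilting factor lies in $[1/2,3/2]$. With $D^\circ=\mathbb E[\nabla\varphi(\xi)\xi^{\circ\top}]$, the mean subgradient is exactly affine in $u$:
$$\bar G(u):=\int G\,d\mu_u=\varepsilon A^{-\top}(b+D^\circ u).$$

**Proposition 3.** *At an admissible state, $D^\circ$ is symmetric and $|D^\circ-D|\le\Lambda^{-10}$. We have $\bar G(u)=B(u-u_*)$, where*
$$B=\varepsilon A^{-\top}D^\circ,\qquad u_*=-(D^\circ)^{-1}b,\qquad|u_*|\le2\Lambda^{-3}.$$
*The singular values of $B$ lie in $[\sqrt\varepsilon/(6m),\Lambda^{10}]$. For all $|u|\le3\rho$,*
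$$\ell(W[\mu_u])\le9n\varepsilon,\qquad|W[\mu_u]-W_*|\le|\bar G(u)|+24n^2\sqrt\varepsilon.\tag{6}$$

## 4 Learning from noisy and delayed samples

### 4.1 Estimating the residual

Fix an admissible state and an $\varepsilon$-accurate *reference* profile $Q^{\rm ref}$, with nominal covariance $W^{\rm ref}$. In this subsection, to *measure* a profile means to learn its nominal covariance with error at most $\Lambda^{-10}\sqrt\varepsilon$.

The routine below mixes tilted profiles into the reference, initially with a tiny weight. At each level it improves its estimate of $u_*$, narrows its probes in the sensitive directions, and doubles the weight. Let $s_i=2^i\sqrt\varepsilon/\Lambda$, and let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$.

**Algorithm 1** (Probing)

1. Measure $Q^{\rm ref}$. Set $u=0$ and $C=\rho I$.
2. For $i=\Lambda,\Lambda-1,\dots,0$:
   - For each $u'\in\{u,u+Ce_1,\dots,u+Ce_n\}$, measure the profile $(1-2^{-i})Q^{\rm ref}+2^{-i}Q[\mu_{u'}]$. Its nominal covariance $W'$ satisfies
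   $$\bar G(u')=2^iW'-(2^i-1)W^{\rm ref}+\int\nabla r\,d\mu_{u'}.\tag{7}$$
   - Substitute the measurements in (7) to obtain estimates $\hat q,\hat Y$ of $q=\bar G(u)/s_i$ and $Y=BC/s_i$. Column $a$ of $Y$ is $[\bar G(u+Ce_a)-\bar G(u)]/s_i$.
   - If $i\ge1$, put $L=(I+\hat Y^\top\hat Y)^{-1/2}$ and replace $(u,C)$ by $(u-CL^2\hat Y^\top\hat q,\;CL)$.
3. With the values from level $0$, put
$$\hat u=u-C\hat Y^{-1}\hat q,\qquad\hat B=s_0\hat YC^{-1},\qquad\hat D=\varepsilon^{-1}A^\top\big(A^{-\top}\hat B^\top\hat BA^{-1}\big)^{1/2}A.$$
4. Return $\hat u$ and $\hat\omega=(-\hat D\hat u,\;\hat D-I)$.

**Proposition 4.** *For an admissible state and an $\varepsilon$-accurate reference, Algorithm 1 is well defined and measures at most $\Lambda^2$ profiles, all of them $4\varepsilon$-accurate. Its output satisfies $|\hat\omega-\omega|\le\Lambda^{-7}/4$, and $Q[\mu_{\hat u}]$ is $(\varepsilon/2)$-accurate.*

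The proof is in Appendix B.

### 4.2 Asynchronous updates and channel errors

The receiver *requests* a profile by broadcasting $\Gamma$ and the parameters of the corresponding mixture. Each user plays its component of the latest request it has received, and plays $Q_k^0$ before the first one.

**Algorithm 2** (Gaussian price learning)

1. Observe $\Lambda^4$ slots. Let $\Gamma$ be the inverse square root of their sample covariance.
2. Set $(p,A,\varepsilon)=(0,\Lambda^4I,\Lambda^8)$ and $Q^{\rm ref}=Q^0$.
3. While $\varepsilon\ge\varepsilon_{\min}:=\max\{1/T,\Lambda^{24}\sigma^2\}$:
   - Run Algorithm 1. To measure a profile, request it, discard $d$ slots, and average $\Gamma yy^\dagger\Gamma$ over the next $\lceil\Lambda^{24}/\varepsilon\rceil$ slots.
   - Set $Q^{\rm ref}=Q[\mu_{\hat u}]$, and then apply (5).
4. Request $Q^{\rm ref}$ for the remaining time.

If an operation is undefined, or a tilt has norm above $3\rho$, the receiver requests $Q^0$ and stops. Thus every profile ever played lies in $\mathcal X'$, including those in which different users follow different requests.

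**Lemma 5.** *Let $N\ge\Lambda$ and $W\preceq2mI$. The sample covariance of $N$ independent $\mathcal{CN}(0,W)$ vectors is within $\Lambda^{3/2}/\sqrt N$ of $W$, in Frobenius norm, with probability at least $1-2ne^{-\Lambda}$.*

*Proof.* For Hermitian $U$ with $|U|=1$, the variable $y^\dagger Uy-\langle U,W\rangle$ has the law of $\sum_a\lambda_a(\chi_a-1)$. Here the $\chi_a$ are independent standard exponentials and $\sum_a\lambda_a^2\le4m^2$. By Bernstein's inequality [15], the average of $N$ copies has absolute value at most $cm\sqrt{\Lambda/N}$ with probability at least $1-2e^{-\Lambda}$, for an absolute constant $c$. Apply this to an orthonormal basis. □

**Lemma 6.** *Let $\sigma\le1/(20\sqrt m)$.*

*(a) Every $Q\in\mathcal X'$ satisfies $\Phi_{\max}-\Phi(Q)\le\Lambda^2$.*

*(b) With probability at least $1-2ne^{-\Lambda}$, (2) holds and, for all $Q\in\mathcal X$,*
$$\Gamma W(Q)\Gamma\preceq2mI,\qquad\|\Gamma(W(Q)-\hat W(Q))\Gamma\|\le6m\sigma.$$

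*(c) On this event, if $\sigma\le\Lambda^{-12}$, every $\varepsilon$-accurate profile satisfies*
$$\Phi_{\max}-\Phi(Q)\le\Lambda^7\varepsilon+\Lambda^2\sigma+2m/T.$$

*Proof.* Write $\|x\|_W=(x^\dagger Wx)^{1/2}$. Then $\|x\|_{W(Q)}$ is the Euclidean norm of $(x,Q_1^{1/2}H_1^\dagger x,\dots,Q_K^{1/2}H_K^\dagger x)$. By (A3), it differs from $\|x\|_{\hat W(Q)}$ by at most $\sigma\|x\|_{W_{\rm opt}}$. For an optimal profile this gives
$$\hat W(Q^{\rm opt})\succeq(1-\sigma)^2W_{\rm opt}.\tag{8}$$
Combining (8) with (1), we get, for all $Q\in\mathcal X$,
$$\big|\|x\|_{W(Q)}-\|x\|_{\hat W(Q)}\big|\le2\sigma\sqrt m\,\|x\|_{\hat W(Q^0)}\le0.1\,\|x\|_{\hat W(Q^0)}.$$
Consequently,
$$0.81\,\hat W(Q^0)\preceq W(Q^0)\preceq1.21\,\hat W(Q^0),\qquad W(Q)\preceq1.21\,m\,\hat W(Q^0),$$
$$\pm\big(W(Q)-\hat W(Q)\big)\preceq4.2\,m\sigma\,\hat W(Q^0).$$

(a) On $\mathcal X'$ we have $W(Q)\succeq W(Q^0)/T\succeq W_{\rm opt}/(2mT)$, and $m\log(2mT)\le\Lambda^2$.

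(b) Apply Lemma 5 to $W(Q^0)^{-1/2}y$. With the stated probability, $\Gamma^{-2}$ lies between $0.9\,W(Q^0)$ and $1.1\,W(Q^0)$. Then $0.75\,I\preceq\Gamma\hat W(Q^0)\Gamma\preceq1.4\,I$, and the claims follow.

(c) If $\varepsilon\ge\Lambda^{-5}$, use (a). Otherwise the nominal covariance $W$ satisfies $|W-W_*|\le1/(2\kappa)$. Apply the inequality $x-\log(1+x)\le x^2$, valid for $x\ge-1/2$, to the eigenvalues of $P_*^{1/2}(W-W_*)P_*^{1/2}$. This yields
$$\log\det W_*-\log\det W\le\ell(W)+\kappa^2|W-W_*|^2\le\Lambda^7\varepsilon.$$
Three corrections remain. By (8), the maximum of $\log\det\hat W$ on $\mathcal X$ is at least $\Phi_{\max}-4m\sigma$. Restricting to $\mathcal X'$ lowers it by at most $-m\log(1-1/T)\le2m/T$. Finally, $W\succeq I/(4m)$ and (b) give $W(Q)\succeq(1-24m^2\sigma)\hat W(Q)$, which costs at most $48m^3\sigma$. □

*Proof of Theorem 1.* If $\sigma>\Lambda^{-12}$, Lemma 6(a) already gives $R(T)\le\Lambda^2T\le\Lambda^{14}\sigma T$. Assume therefore that $\sigma\le\Lambda^{-12}$. For the analysis, let the loop run to completion even if it passes slot $T$.

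The loop has at most $1+2\Lambda^8\log(\Lambda^8T)\le\Lambda^9$ iterations, so there are at most $\Lambda^{11}$ measurements. By (A2), all users follow the same request throughout each averaging window. Given the past, the samples in that window are thus independent and identically distributed.

By Lemmas 5 and 6(b), outside an event of probability at most $2n(\Lambda^{11}+1)e^{-\Lambda}\le\delta$, (2) holds and every measurement differs from the nominal covariance by at most
$$\Lambda^{3/2-12}\sqrt\varepsilon+6m^{3/2}\sigma\le\Lambda^{-10}\sqrt\varepsilon.$$
Here we used $\varepsilon\ge\Lambda^{24}\sigma^2$.

The initial state is admissible, and $Q^0$ is $\Lambda^8$-accurate. By Propositions 2 and 4 and induction, every iteration starts from an admissible state with an $\varepsilon$-accurate reference. The condition on $p$ holds because $p$ moves by at most $1$ per iteration. The final reference is $\varepsilon_{\min}$-accurate.

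We now add up the losses. The last two terms of Lemma 6(c) contribute at most $\Lambda^2\sigma T+2m$ over the whole horizon. The other contributions are as follows.

- Step 1 costs at most $\Lambda^6$, by Lemma 6(a).
- The $d$ slots following each request cost at most $(\Lambda^{11}+1)\Lambda^2d$ in total, again by Lemma 6(a).
- Each averaging window costs at most $(2\Lambda^{24}/\varepsilon)\cdot4\Lambda^7\varepsilon=8\Lambda^{31}$, whatever the temperature. All windows together cost at most $8\Lambda^{42}$.
- The rest of step 4 costs at most $T\Lambda^7\varepsilon_{\min}\le\Lambda^7+\Lambda^{19}\sigma T$.

The sum is at most $\Lambda^{43}+\Lambda^{14}d+\Lambda^{20}\sigma T$. □

## 5 Implementation and lower bounds

### 5.1 Algorithmic implementation

GPL has the following properties.

(P1) It is *anonymous*: all users follow the same rule, and nobody needs to know $K$.

(P2) It is *stateless* at the transmitters: a user's covariance depends only on its own data and the latest request, so users need no clock.

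(P3) It uses *little feedback*: there are at most $\Lambda^{11}+1$ broadcasts, each of $O(m^4)$ real numbers.

We have made no attempt to optimize the exponents.

### 5.2 Lower bounds

Each term of Theorem 1 has a counterpart below. The constructions use only constraints of the form $\operatorname{tr}Q_k=\text{const}$, as in [1].

**Theorem 7.** *Let $m\ge2$, $T\ge2$ and $\sigma\le1$. For every protocol, the supremum of $\mathbb E R(T)$ over systems satisfying (A1)–(A3), with any number of users, is at least*
$$\max\Big\{\frac{m^2-1}{2}\log\frac{T}{\log T}-c_m,\quad\frac{\min(d+1,T)}{36m},\quad\frac{m\sigma T}{10}\Big\},$$
*where $c_m$ depends only on $m$.*

*Proof.* Let all delays equal $d$, and let $U$ denote the protocol's randomness.

*Sampling.* Put $\nu=m^2-1$, and draw $\Theta$ uniformly from the unit ball of the traceless Hermitian matrices. Take $m$ single-antenna users of unit power, whose channels are the columns of $(I+\Theta)^{1/2}$. Add a user $0$ with $H_0=I$ and $\operatorname{tr}Q_0=m$. All channel estimates are exact.

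Then $W=2I+\Theta+Q_0$ always has trace $3m$, and $W_{\rm opt}=3I$ is attained at $Q_0=I-\Theta$. Since $\lambda-1-\log\lambda\ge(\lambda-1)^2/(2m)$ on $(0,m]$,
$$\Phi_{\max}-\Phi(Q)=\mathrm{KL}\big(\mathcal{CN}(0,W)\,\|\,\mathcal{CN}(0,3I)\big)\ge\frac{|\Theta-(I-Q_0)|^2}{18m}.\tag{9}$$

Let $\bar R$ be the expected loss, averaged over $\Theta$. By the equality in (9) and the chain rule, the mutual information between $\Theta$ and $(U,y(1),\dots,y(T))$ is at most $\bar R$. By the inequality, the estimator $I-T^{-1}\sum_tQ_0(t)$, which is a function of these data, has mean square error at most $18m\bar R/T$. The Gaussian maximum entropy bound therefore gives
$$\bar R\ge\mathsf h(\Theta)-\frac\nu2\log\frac{36\pi e\,m\bar R}{\nu T},$$
where $\mathsf h$ denotes differential entropy. Either $\bar R\ge\frac\nu2\log T$, or we may substitute $\bar R\le\frac\nu2\log T$ on the right. Both cases give the first bound.

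*Delay.* In the same system, $Q_0(t)$ is independent of $\Theta$ for $t\le d+1$. Since $\mathbb E\Theta=0$ and $\mathbb E|\Theta|^2=\nu/(\nu+2)\ge1/2$, (9) gives the second bound.

*Channel errors.* Take $J$ groups of $m$ users. Each user has $m$ antennas, power $1/J$ and estimate $\hat H_k=I$. Within each group, independently, assign the standard basis vectors of $\mathbb C^m$ to the users by a uniform random permutation. A user assigned the vector $a_k$ has true channel $H_k=I+\sigma a_ka_k^\dagger$. The left side of (A3) is then at most $\sigma^2I$, so (A3) holds.

Put $c=1+(1+\sigma)^2\le5$, and let $f=\sum_k(1/J-a_k^\dagger Q_ka_k)$ be the total misdirected power. Then $\operatorname{tr}W=mc-(2\sigma+\sigma^2)f$, and $W_{\rm opt}=cI$ is attained at $Q_k=a_ka_k^\dagger/J$. Hence
$$\Phi_{\max}-\Phi(Q)\ge m-\operatorname{tr}W/c\ge2\sigma f/5.$$

Replace the true channels of one group by $I$. This changes every $W(Q)\succeq I$ by at most $3m/J$ in Frobenius norm. By the chain rule and Pinsker's inequality, the law of $(U,y(1),\dots,y(T))$ changes by at most $1/4$ in total variation once $J$ is large in terms of $m$ and $T$.

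In the modified system, the group's covariances are independent of its permutation. Each of its users therefore misdirects an expected fraction $1-1/m\ge1/2$ of its power. In the original system this fraction is at least $1/4$. This applies to every group, so $\mathbb Ef\ge m/4$ in every slot, and the third bound follows. □

Taking $\delta=1/T$ and using Lemma 6(a) turns Theorem 1 into a bound in expectation, at an extra cost of $\Lambda^2$. Thus, for $m\ge2$, $d\le T$ and $\sigma\le1/(20\sqrt m)$, the minimax expected loss is $1+d+\sigma T$ up to factors polynomial in $m$ and $\log T$.

## 6 Conclusions

Under (A1)–(A3), the three imperfections studied in [1] have very different costs. Sampling noise costs a polylogarithmic number of nats in total. Delays add a term proportional to $d$, up to polylogarithmic factors. Only errors in the users' own channel estimates cause a loss proportional to $T$. All three costs can be bounded independently of the number of users and of the signal-to-noise ratio.

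We have not determined the exact power of $\log T$, nor the right dependence on $m$. In particular, it remains open whether the lower bound $\frac{m^2-1}{2}\log T$ can be attained uniformly over all systems when $\sigma=d=0$. Time-varying channels and unknown delay bounds also lie outside our analysis.

## A Appendix: Analysis of Gaussian price learning

We first collect some estimates that hold at every admissible state. Strong convexity of $g$ gives $A^\top A/(\kappa^2\varepsilon)\preceq D\preceq2I$. Together with (4) and $\nabla\varphi(x)=A^\top G(p+Ax)/\varepsilon$, this yields
$$\|A\|\le3m\sqrt\varepsilon,\qquad|\nabla\varphi(x)|\le\Lambda^{10}\sqrt T\,(1+|x|).\tag{10}$$
Since $\mathbb Ee^{|\xi|^2/4}=2^{n/2}$, we have $\mathbb P(|\xi|\ge\sqrt\Lambda/4)\le2^{n/2}e^{-\Lambda/64}$. By Cauchy–Schwarz and the choice of $\Lambda$,
$$\Lambda^{10}\sqrt T\;\mathbb E\big[(1+|\xi|)^4\,\mathbb 1(|\xi|\ge\sqrt\Lambda/4)\big]\le\Lambda^{-10}.\tag{11}$$
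In particular, $|D-D^\circ|\le\Lambda^{-10}$.

In computations with $\nabla^2\varphi$ we may assume that $\varphi$ is smooth. Indeed, convolution with a narrow mollifier preserves convexity and changes the gradient bound in (10) by at most a factor $2$. The matrices $D,D^\circ$, and the function $F$ below with its derivatives, converge as the mollifier shrinks.

Let $\gamma_0$ be the value of $\gamma$ on the sphere $|x|=\sqrt\Lambda$. Integration by parts gives
$$D=\int\gamma\,\nabla^2\varphi,\qquad D^\circ=\int(\gamma-\gamma_0)_+\nabla^2\varphi.$$
Hence $D^\circ$ is symmetric, and
$$\tfrac12I\preceq D^\circ\preceq\int_{|x|\le\sqrt\Lambda}\gamma\,\nabla^2\varphi\preceq D\preceq2I.\tag{12}$$

**Lemma 8.** *At an admissible state, define for $\theta=(v,E)$, with $E$ symmetric,*
$$F(\theta)=\mathbb E\varphi\big(v+(I+E)\xi\big)-\log\det(I+E).$$
*Then $\nabla F(0)=\omega$, and $\Lambda^{-2}I\preceq\nabla^2F(\theta)\preceq\Lambda^2I$ whenever $|\theta|\le\Lambda^{-2}$.*

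*Proof.* The first claim follows by differentiation. For the second, put $M=I+E$ and $\xi_x=M^{-1}(x-v)$, and let $\gamma_\theta$ be the density of $v+M\xi$. The second derivative of $F$ in a direction $\theta'=(v',E')$ is
$$\int(v'+E'\xi_x)^\top\nabla^2\varphi(x)\,(v'+E'\xi_x)\,\gamma_\theta(x)\,dx+\operatorname{tr}(M^{-1}E'M^{-1}E').$$
The trace lies between $|E'|^2/2$ and $2|E'|^2$. Split the integral into its parts $\mathcal I_{\rm in},\mathcal I_{\rm out}\ge0$ over $|x|\le\sqrt\Lambda$ and $|x|>\sqrt\Lambda$.

On the inner region, $|\xi_x|^2\le4\Lambda$ and $|\log(\gamma_\theta/\gamma)|=O(\Lambda|\theta|)$, so $\gamma/2\le\gamma_\theta\le2\gamma$. For any positive semidefinite quadratic form $\mathsf q$,
$$\tfrac12\mathsf q(a)-\mathsf q(a')\le\mathsf q(a+a')\le2\mathsf q(a)+2\mathsf q(a').$$
Moreover, $(E'\xi_x)^\top\nabla^2\varphi\,(E'\xi_x)\le4\Lambda|E'|^2\operatorname{tr}\nabla^2\varphi$ on this region. So (12) gives
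$$\tfrac18|v'|^2-4n\Lambda|E'|^2\le\mathcal I_{\rm in}\le8|v'|^2+32n\Lambda|E'|^2.\tag{13}$$

For the outer region, put
$$f(x)=\min\{1,(|x|-\sqrt\Lambda+1)_+\}\,(1+|\xi_x|^2)\,\gamma_\theta(x).$$
Then
$$\mathcal I_{\rm out}\le|\theta'|^2\int f\operatorname{tr}\nabla^2\varphi=-|\theta'|^2\int\langle\nabla f,\nabla\varphi\rangle.$$
On the support of $f$ we have $|\xi_x|\ge\sqrt\Lambda/4$ and $|\nabla f|=O\big((1+|\xi_x|)^3\gamma_\theta\big)$, with an absolute constant. By (10) and (11), $\mathcal I_{\rm out}\le|\theta'|^2$. The upper bound follows.

For the lower bound, (13) gives
$$\mathcal I_{\rm in}\ge\frac{\mathcal I_{\rm in}}{16n\Lambda}\ge\frac{|v'|^2}{128n\Lambda}-\frac{|E'|^2}4.$$
Adding the trace term leaves at least $\Lambda^{-2}|\theta'|^2$. □

*Proof of Proposition 2.* At the initial state, (4) gives $|\nabla\varphi(\xi)-\xi|\le\Lambda^{-3}$. The functions $1,\xi_1,\dots,\xi_n$ are orthonormal under $\gamma$, so Bessel's inequality gives $|\omega|\le\Lambda^{-3}$.

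For the update, let $\theta=-\Lambda^{-2}\hat\omega$. Then $|\theta|\le2\Lambda^{-5}$, so $|p^+-p|\le6m/\Lambda\le1$ by (10). With $\mathsf J=\int_0^1\nabla^2F(s\theta)\,ds$, we have
$$\nabla F(\theta)=(I-\Lambda^{-2}\mathsf J)\,\omega-\Lambda^{-2}\mathsf J\,(\hat\omega-\omega).$$
Lemma 8 therefore gives $|\nabla F(\theta)|\le\Lambda^{-3}-\frac34\Lambda^{-7}$.

Let $\omega'=(b',D'-I)$ be the residual of $(p^+,A^+,\varepsilon)$, and put $M=I+E$. By the chain rule,
$$\nabla F(\theta)=\big(M^{-1}b',\ \operatorname{Sym}(M^{-1}(D'-I))\big),$$
where $\operatorname{Sym}$ denotes the symmetric part. Since $D'$ is symmetric, $\langle\nabla F(\theta),\omega'\rangle\ge|\omega'|^2/\|M\|$. Thus $|\omega'|\le(1+2\Lambda^{-5})|\nabla F(\theta)|$.

Lowering the temperature gives $\omega^+=(1+\Lambda^{-8})\omega'+\Lambda^{-8}(0,I)$. Hence
$$|\omega^+|\le\Lambda^{-3}-\tfrac34\Lambda^{-7}+(3+\sqrt n)\Lambda^{-8}\le\Lambda^{-3}.\qquad\square$$

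*Proof of Proposition 3.* The claims about $D^\circ$ were shown above, and the bound on $u_*$ follows from (12). By (10) and (12), the least singular value of $B$ is at least $\varepsilon/(2\|A\|)\ge\sqrt\varepsilon/(6m)$. Since $B=\mathbb E[G(p+A\xi)\xi^{\circ\top}]$, (4) gives
$$\|B\|\le\Lambda+|p|+\sqrt n\,\|A\|\le\Lambda^{10}.$$

To prove (6), consider
$$\mathcal M(\mu)=\tfrac12\iint\langle P-P',G(P)-G(P')\rangle\,d\mu(P)\,d\mu(P').$$
The integrand is nonnegative because $g$ is convex. Since $\mu_{u_*}\le\frac32\mu_0$,
$$\mathcal M(\mu_{u_*})\le\tfrac94\mathcal M(\mu_0)=\tfrac94\,\varepsilon\operatorname{tr}D\le3n\varepsilon.$$
On the other hand, $\bar G(u_*)=0$ implies $\mathcal M(\mu_{u_*})=\int\langle P-P_*,G(P)\rangle\,d\mu_{u_*}$. Using (3), $\ell\ge0$ and $\mu_u\le3\mu_{u_*}$, we obtain
$$\int\big[\ell(S(P))+\kappa^{-2}|P-P_*|^2\big]\,d\mu_u\le9n\varepsilon.$$
As $\ell$ is affine, this proves the first part of (6). For the second part, write
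$$W[\mu_u]-W_*=\bar G(u)-\int\big[\nabla r(P)-\nabla r(P_*)\big]\,d\mu_u.$$
The last integral has norm at most $3\kappa^3\sqrt{n\varepsilon}=24n^2\sqrt\varepsilon$. □

## B Accuracy of the probing routine

*Proof of Proposition 4.* The number of measurements is $1+(n+1)(\Lambda+1)\le\Lambda^2$. By (7), each $\bar G(u')/s_i$ is estimated with error at most $2\Lambda^{-9}$. Hence, at every level,
$$|\hat q-q|\le\zeta,\qquad\|\hat Y-Y\|\le\zeta,\qquad\text{where }\zeta=\Lambda^{-8}.$$

*Invariants.* Put $w=C^{-1}(u_*-u)$, so that $q=-Yw$. We claim that, at level $i$,
$$\|C\|\le\rho,\qquad\|Y\|\le4,\qquad|w|\le\tfrac12+2\zeta(\Lambda-i)\le1.\tag{14}$$
At level $\Lambda$, Proposition 3 gives $\|Y\|\le\Lambda^{11}\sqrt T\,2^{-\Lambda}\le4$ and $|w|\le2\Lambda^{-3}/\rho\le1/2$.

Suppose (14) holds at level $i$. Each probe satisfies $|u'|\le|u_*|+2\rho\le3\rho$, so it is a valid tilt, and $|\bar G(u')|\le8s_i$. By (6), its nominal covariance has $\ell(W')\le\Lambda\varepsilon$ and
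$$|W'-W_*|\le\Lambda^2\sqrt\varepsilon+8s_0+24n^2\sqrt\varepsilon\le2\Lambda^2\sqrt\varepsilon.$$
So the measured profiles are $4\varepsilon$-accurate. We also have $|\hat Yw+\hat q|\le2\zeta$.

If $i\ge1$, the values at the next level are
$$C^+=CL,\qquad Y^+=2YL,\qquad w^+=L^{-1}w+L\hat Y^\top\hat q=Lw+L\hat Y^\top(\hat Yw+\hat q).$$
Since $\|L\|\le1$ and $\|\hat YL\|\le1$, we get $\|C^+\|\le\rho$, $\|Y^+\|\le2(1+\zeta)$ and $|w^+|\le|w|+2\zeta$. This proves (14).

*Conditioning at the last level.* Let $V=C^{-\top}C^{-1}$. From $\hat Y^\top\hat Y\preceq2Y^\top Y+2\zeta^2I$, the update at level $i$ gives
$$V^+=C^{-\top}(I+\hat Y^\top\hat Y)C^{-1}\preceq(1+2\zeta^2)V+2B^\top B/s_i^2.$$
Initially $V=\rho^{-2}I\preceq B^\top B/s_0^2$, because $\rho\sqrt\varepsilon/(6m)\ge s_0$. So at level $0$,
$$V\preceq(1+2\zeta^2)^\Lambda\Big(1+2\sum\nolimits_{i\ge1}4^{-i}\Big)\frac{B^\top B}{s_0^2}\preceq\frac{4B^\top B}{s_0^2}.$$
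Equivalently, $Y^\top Y\succeq I/4$. Hence $\|Y^{-1}\|\le2$ and $\|\hat Y^{-1}\|\le3$.

*The new reference.* We have $u_*-\hat u=C\hat Y^{-1}(\hat Yw+\hat q)$. Thus $|\hat u-u_*|\le\zeta$ and $|\bar G(\hat u)|\le24\zeta s_0\le\sqrt\varepsilon$. By (6), $Q[\mu_{\hat u}]$ is $(\varepsilon/2)$-accurate.

*The residual.* We have $\hat B=\hat YY^{-1}B$ with $\|\hat YY^{-1}-I\|\le2\zeta$. Multiplying $\hat B$ on the left by $A^\top/\varepsilon$ could amplify this error by the condition number of $A$. The square root in step 3 avoids this.

Indeed, $Z=BA^{-1}=\varepsilon A^{-\top}D^\circ A^{-1}$ is symmetric and positive definite, so
$$(1-2\zeta)^2Z^2\preceq A^{-\top}\hat B^\top\hat BA^{-1}\preceq(1+2\zeta)^2Z^2.$$
The square root is operator monotone: $0\preceq X\preceq X'$ implies $X^{1/2}\preceq X'^{1/2}$ [16]. Taking square roots and applying the congruence by $A$, we find
$$(1-2\zeta)D^\circ\preceq\hat D\preceq(1+2\zeta)D^\circ.$$
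Hence $\|\hat D-D^\circ\|\le4\zeta$. Since $b=-D^\circ u_*$, we also get $|{-\hat D\hat u}-b|\le4\zeta$. Altogether,
$$|\hat\omega-\omega|\le4\zeta+4\zeta\sqrt n+\Lambda^{-10}\le\Lambda^{-7}/4.\qquad\square$$

## References

[1] P. Coucheney, B. Gaujal, and P. Mertikopoulos, "Distributed optimization in multi-user MIMO systems with imperfect and delayed information," Inria Research Report 8426, 2013.

[2] W. Yu, W. Rhee, S. Boyd, and J. M. Cioffi, "Iterative water-filling for Gaussian vector multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 50, no. 1, pp. 145–152, 2004.

[3] B. Gaujal and P. Mertikopoulos, "A stochastic approximation algorithm for stochastic semidefinite programming," arXiv:1507.01859.

[4] P. Mertikopoulos and A. L. Moustakas, "In an uncertain world: Distributed optimization in MIMO systems with imperfect information," arXiv:1502.01653.

[5] O. Bilenne, P. Mertikopoulos, and E. V. Belmega, "Fast optimization with zeroth-order feedback in distributed, multi-user MIMO systems," arXiv:2006.05445.

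[6] R. Zhao, "The generalized multiplicative gradient method for a class of convex optimization problems over symmetric cones," arXiv:2207.13198.

[7] G. B. Dantzig and P. Wolfe, "Decomposition principle for linear programs," *Operations Research*, vol. 8, no. 1, pp. 101–111, 1960.

[8] T. Parshakova, Y. Bai, G. van Ryzin, and S. Boyd, "Multiple approximate-response agents (MARA): Fast near-optimal primal recovery for distributed optimization," arXiv:2503.12221.

[9] E. Challis and D. Barber, "Gaussian Kullback–Leibler approximate inference," *J. Mach. Learn. Res.*, vol. 14, pp. 2239–2286, 2013.

[10] T. Lattimore and A. György, "A second-order method for stochastic bandit convex optimisation," arXiv:2302.05371.

[11] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback, Part I," *IEEE Trans. Inf. Theory*, vol. 12, no. 2, pp. 172–182, 1966.

[12] T. L. Lai and H. Robbins, "Adaptive design and stochastic approximation," *Ann. Statist.*, vol. 7, no. 6, pp. 1196–1221, 1979.

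[13] J. Rissanen, "Universal coding, information, prediction, and estimation," *IEEE Trans. Inf. Theory*, vol. 30, no. 4, pp. 629–636, 1984.

[14] M. Raginsky, "Divergence-based characterization of fundamental limitations of adaptive dynamical systems," in *Proc. 48th Allerton Conference*, 2010.

[15] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[16] R. Bhatia, *Matrix Analysis*. Springer, 1997.
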